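\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Stable Matchings without Anchors:\\ Aligned Workers and Misaligned Firms in Balanced Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When firms hire teams and workers care about their teammates, a stable matching can fail to exist even if all workers share one ranking of the possible jobs. Iwase, Rastegari, Stein, and Gerding restore existence by giving each firm an anchor worker who belongs to every team it can hire. We show that anchors are unnecessary in balanced random markets. There are $N$ firms and $\ell N$ workers, with $\ell\ge2$ fixed, and any firm can hire any $\ell$ workers. If the workers' common ranking and the firms' rankings are independent and uniformly random, then with high probability there are $(1+o(1))N\log N$ stable matchings. Existence with high probability persists when utilities consist of independent standard exponential noise plus an arbitrary zero-sum wage schedule bounded by $\gamma\log N$, for fixed $\gamma<1/2$. In the uniform case we also prove a gap: with high probability, any two stable matchings differ either at no more than $N^{1/2+o(1)}$ firms or at a positive fraction of them. The proofs are nonconstructive. They represent pairs of stable matchings by two coupled greedy processes on the workers.
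\end{abstract}

\section{Introduction}

A firm that assembles a team usually values its members jointly, and each member usually cares who the others are. The classical existence theorems for stable matchings exclude both effects \citep{gs,kc}. Once they are allowed, two firms are enough to make every matching unstable.

One remedy is to align preferences. A stable outcome exists when all agents agree on a ranking of coalitions \citep{fs}, and \citet{pycia} showed that on rich domains, agreement between every two agents is necessary. This asks a firm to agree with its own employees, which is implausible when wages are at stake. \citet{irsg} therefore keep a common ranking, or \emph{metaranking}, for the workers alone. They call this condition Transitive Alignment (TA). They show that TA does not guarantee stability by itself, but does so if every firm has an \emph{anchor}, a worker contained in all of its feasible coalitions. An anchor can veto any change of team that the metaranking disfavors, so the firm's own ranking never overrides that of the workers. Their theorem leaves open what happens when firms are free to replace their teams. Is instability then typical or exceptional?

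Other approaches to complementarity do not settle this question. They change capacities \citep{nv}, pass to a continuum of agents \citep{ckk,gv}, or restrict firms' demand \citep{huang}. In random markets with couples, exact stability is known with high probability when the couples form a sufficiently small, vanishing share of the market \citep{kpr,abh}. Here every firm and every worker has preferences over whole teams.

The closest work in method counts stable matchings under independent uniform preferences. \citet{knuth} expressed the probability that a marriage is stable as an integral, and \citet{p89} deduced that the expected number of stable marriages is asymptotic to $e^{-1}N\log N$. \citet{lp} computed the second moment, which exceeds the squared mean by a constant factor. \citet{p19} bounded the first moment for cyclic matching with three or more sides. A first moment does not prove existence, however, and randomness need not favor stability: random roommates instances are unsolvable with high probability \citep{cm}.

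We prove that instability is exceptional in balanced random markets satisfying TA. Alignment is what drives the calculation. Aligned workers respond to any collection of offers greedily, in the order of the metaranking. We show that the firms' preferences can be integrated out of the second moment, leaving two coupled greedy processes and one integer constraint. The analysis of these processes shows that the second moment is asymptotic to the squared mean.

\paragraph{Contributions.} All results concern $N$ firms and exactly $\ell N$ workers, where $\ell\ge2$ is fixed and every set of $\ell$ workers is feasible for every firm.
\begin{itemize}
\item With independent standard exponential utility noise, a stable matching exists with high probability, although no firm has an anchor. This holds for every zero-sum wage schedule bounded by $\gamma\log N$, with $\gamma<1/2$ fixed (Theorem~\ref{thm:exist}).
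\item With uniformly random rankings, the number of stable matchings is $(1+o(1))N\log N$ with high probability. They are spread evenly, on a logarithmic scale, from outcomes that favor firms to outcomes that favor workers (Theorem~\ref{thm:count}).
\item With uniformly random rankings, the distances between stable matchings have a gap with high probability (Theorem~\ref{thm:gap}).
\end{itemize}

\section{Model}

We use the model of \citet{irsg} with random utilities. Logarithms are natural, and \emph{with high probability} means with probability tending to one as $N\to\infty$. We write $\|\cdot\|_q$ for the $L^q$ norm. Constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $\ell$ and on the order $q$ of the moment in question.

\subsection{Agents, Coalitions, and Utilities}

Fix $\ell\ge2$. There is a set $\mc F$ of $N$ firms and a set $\mc W$ of $n=\ell N$ workers. A \emph{coalition} is a set $C$ of $\ell$ workers, and an \emph{allocation} is a pair $(f,C)$ with $f\in\mc F$. Every allocation is feasible, so no firm has an anchor when $N\ge2$.

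Fix $0\le\gamma<1/2$. A \emph{wage schedule} is any deterministic function $b$ on allocations with $|b|\le\gamma\log N$. The utilities of firm $f$ and of each worker $w\in C$ are
\[
U_f(C)=\gamma\log N-b(f,C)+\varepsilon_{f,C},\qquad
V_w(f,C)=\gamma\log N+b(f,C)+\varepsilon'_{f,C},
\]
where all $\varepsilon_{f,C}$ and $\varepsilon'_{f,C}$ are independent exponential variables of mean one. Unmatched agents receive zero, so every allocation is acceptable. The value $V_w(f,C)$ does not depend on $w$. It therefore defines a metaranking, and TA holds. Since wages may be much larger than the noise, a firm and the workers may rank almost all pairs of its allocations in opposite orders.

When $b=0$ we speak of the \emph{uniform market}. In it, the metaranking is a uniformly random order of all allocations, each firm has a uniformly random order of all coalitions, and these orders are independent.

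We work with the \emph{costs}
\[
u_{f,C}=e^{\,b(f,C)-\varepsilon_{f,C}},\qquad t_{f,C}=e^{-b(f,C)-\varepsilon'_{f,C}}.
\]
Firms prefer smaller $u$, and workers prefer smaller $t$. In the uniform market all costs are independent and uniform on $(0,1)$.

\subsection{Stability and Blocking Pairs}

\begin{definition}[Stability]
A \emph{matching} $\mu$ is a set of allocations in which no agent appears twice. An allocation $(f,C)$ \emph{blocks} $\mu$ if $f$ and all workers in $C$ strictly prefer it to what they receive in $\mu$. A matching is \emph{stable} if no allocation blocks it. The set of stable matchings is denoted by $\mc M$.
\end{definition}

If some firm is unmatched, then at least $\ell$ workers are unmatched, and together they block. We therefore consider only perfect matchings. For such a matching, let $\mu(f)$ be the coalition of $f$, let $\mu(w)$ be the employer of $w$, and put
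\[
u_f=u_{f,\mu(f)},\quad t_f=t_{f,\mu(f)},\quad t(C)=\min_{w\in C}t_{\mu(w)},\quad
S=\sum_f u_f,\quad T=\sum_C t(C).
\]
An allocation $(f,C)\notin\mu$ blocks exactly when
\begin{equation}\label{eq:block}
u_{f,C}<u_f\quad\text{and}\quad t_{f,C}<t(C).
\end{equation}
We call $S=S(\mu)$ the \emph{firm cost} of $\mu$. In the uniform market $S\le N$.

\subsection{Existence without Anchors}

The following adaptation of Example~1 of \citet{irsg} shows that existence can fail at every market size.

\begin{example}[TA holds, no stable matching]
Let $N\ge2$. Take disjoint coalitions $C_1,C_3$ and a coalition $C_2$ meeting both. Let the three best allocations in the metaranking be $x_1=(g,C_1)$, $x_2=(f,C_2)$ and $x_3=(g,C_3)$, in this order, where $f\ne g$. Firm $f$ ranks $C_2$ first. Firm $g$ ranks $C_3$ first and $C_1$ second. A matching containing $x_1$ is blocked by $x_3$. One containing $x_3$ is blocked by $x_2$. One containing neither is blocked by $x_1$.
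\end{example}

\begin{theorem}[Existence]\label{thm:exist}
Fix $\ell\ge2$ and $0\le\gamma<1/2$. For every sequence of wage schedules with $|b|\le\gamma\log N$, the random market with $N$ firms and $\ell N$ workers has at least $(1-2\gamma-o(1))N\log N$ stable matchings with high probability.
\end{theorem}

We derive this from a sharp count in the uniform market. Put $L=(\log N)^3$, and call a perfect matching \emph{regular} if
\begin{equation}\label{eq:regular}
\max_f u_f\le \frac{LS}{N}\qquad\text{and}\qquad \sum_f t_f\le\frac LS .
\end{equation}
In a regular matching, a small value of $S$ is good for every firm and a large value is good for every worker. This trade-off parallels the one that \citet{p92} found for stable marriage.

\begin{theorem}[Number of stable matchings]\label{thm:count}
Fix $\ell\ge2$ and $0\le\alpha<\alpha'\le1$. In the uniform market with $N$ firms and $\ell N$ workers,
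\[
\frac{|\mc M|}{N\log N}\to1
\qquad\text{and}\qquad
\frac{|\{\mu\in\mc M: N^{\alpha}\le S(\mu)\le N^{\alpha'}\}|}{N\log N}\to\alpha'-\alpha
\]
in probability. With high probability, every stable matching is regular.
\end{theorem}

\section{Counting Stable Matchings}

We work in the uniform market until the proof of Theorem~\ref{thm:exist}. Let $\Xi$ be the number of regular stable matchings with $N^\alpha\le S\le N^{\alpha'}$.

\subsection{The First Moment}

\begin{lemma}\label{lem:first}
\begin{enumerate}
\item[(a)] For every $s>0$, the expected number of stable matchings with $S\le s$ is at most $2Ns$.
\item[(b)] With high probability, every stable matching is regular and has $S\ge N^{-2}$.
\item[(c)] $\E\,\Xi=(\alpha'-\alpha+o(1))N\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
Given its own costs, a matching is stable with probability close to $e^{-ST}$. Summing over matchings and integrating out everything but $S$ leaves the measure $N\,dS/S$. Appendix~\ref{app:first} gives the full proof.
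\end{proof}

\subsection{The Coupled Greedy Process}

To describe two stable matchings at once, we read the worker cost $t$ as time.

\begin{definition}[Coupled greedy process]
Each coalition carries three independent Poisson clocks: a \emph{common} clock of rate $A>0$, a clock \emph{exclusive to run 1} of rate $B\ge0$, and a clock \emph{exclusive to run 2} of rate $B'\ge0$. Each run starts with all workers free. When the common clock of $C$ or the run's exclusive clock of $C$ rings, the run \emph{accepts} the ring if all workers of $C$ are free in that run. Those workers then cease to be free in that run.
\end{definition}

Each run accepts exactly $N$ rings. The \emph{history} lists the rings accepted by at least one run, with their coalitions, times and clock types. Let $m$ and $m'$ be the numbers of exclusive rings accepted by runs 1 and 2. Let $\hat m$ be the number of common rings accepted by run 2 only. We call the history \emph{consistent} if
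\[
m=\hat m,
\]
and denote this event by $\mc K$. Equivalently, the history contains exactly $N$ common rings.

Put $S=A+B$ and $S'=A+B'$, and suppose $S<S'$. We use the parameters
\[
\rho=\frac S{S'},\qquad \beta=\frac BS,\qquad p=\frac A{S'}=(1-\beta)\rho,\qquad \beta'=\frac{B'}{S'}=1-p.
\]
Up to the unit of time, the process depends only on $(\rho,\beta)$. Note that $\beta'\ge\max(\beta,1-\rho)$. Looking at each run separately gives $m\sim\Bin(N,\beta)$ and $m'\sim\Bin(N,\beta')$. Define
\[
W=\frac m{N\beta}\quad(\text{with }W=1\text{ if }\beta=0),\qquad W'=\frac{m'}{N\beta'}.
\]

The \emph{distance} between two matchings is the number of firms to which they give different coalitions. For a set $\mc D$ of positive integers, let
\begin{equation}\label{eq:J}
J_{\mc D}(\rho)=\int_{[0,1)}\E_{\rho,\beta}\bigl[WW'\,\one_{\mc K}\,\one\{m+m'\in\mc D\}\bigr]\,\pi(d\beta),
\qquad \pi(d\beta)=\delta_0(d\beta)+\frac{N\,d\beta}{1-\beta},
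\end{equation}
where $\delta_0$ is the unit mass at zero. We write $J$ when $\mc D$ contains all positive integers.

\begin{lemma}\label{lem:pair}
Let $I\subset(0,\infty)$ be an interval. Consider the pairs $(\mu,\mu')$ of regular stable matchings with distance in $\mc D$ and with firm costs $S(\mu)<S(\mu')$ in $I$. Their expected number is at most
\[
e^{4L^2/N}N^2\iint_{S<S',\ S,S'\in I}J_{\mc D}(S/S')\,\frac{dS}{S}\,\frac{dS'}{S'}.
\]
\end{lemma}

\begin{proof}
Fix distinct perfect matchings $\mu,\mu'$ and the costs of their allocations. Primes denote quantities belonging to $\mu'$. By \eqref{eq:block}, the allocations $(f,C)\notin\mu\cup\mu'$ block at least one of the two matchings independently, with probabilities
\[
\chi_{f,C}=u_ft(C)+u'_ft'(C)-\min(u_f,u'_f)\min(t(C),t'(C)).
\]
Put $A=\sum_f\min(u_f,u'_f)$ and $T_0=\sum_C\min(t(C),t'(C))$. The sum of $\chi_{f,C}$ over all allocations is $ST+S'T'-AT_0$.

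For any partition of $\mc W$ into coalitions, the sum of $t(C)$ over its parts is at most $\sum_ft_f$, because a minimum is at most an average. Regularity therefore gives $\sum_{(f,C)\in\mu\cup\mu'}\chi_{f,C}\le4L^2/N$. Hence the probability that no allocation outside $\mu\cup\mu'$ blocks either matching is at most
\begin{equation}\label{eq:pairdens}
e^{4L^2/N}\,e^{-ST-S'T'+AT_0}.
\end{equation}

Turn each allocation of $\mu\cup\mu'$ into a ring on its coalition, at a time equal to its worker cost. A shared allocation becomes a common ring. If a firm has two different allocations, the one it prefers becomes a common ring, and the other becomes an exclusive ring of the corresponding run. The less preferred allocation cannot block the other matching. The preferred one fails to block exactly when its coalition is no longer free in the other run at the time of the ring. Thus, if both matchings are stable, these rings form a possible history in which the runs accept $\mu$ and $\mu'$. There is one common ring per firm, so the history is consistent. The distance is $m+m'$.

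Set $B=S-A$ and $B'=S'-A$. A coalition $C$ is free in run 1 until $t(C)$ and in run 2 until $t'(C)$. The probability density of this history is therefore
\begin{equation}\label{eq:hist}
A^NB^m(B')^{m'}\exp\Bigl(-\sum_C\bigl[Bt(C)+B't'(C)+A\max(t(C),t'(C))\bigr]\Bigr).
\end{equation}
The exponential factor equals $e^{-ST-S'T'+AT_0}$, as in \eqref{eq:pairdens}.

It remains to integrate over the firms' data for a fixed consistent history. The common rings can be assigned to firms in $N!$ ways. The exclusive rings of run 1 must then go to the $m$ firms whose common ring is accepted by run 2 only, and symmetrically for run 2. This gives at most $m!\,m'!$ further choices.

Parametrize the firms' costs by the $N$ minima $\min(u_f,u'_f)$, the $m$ positive differences $u_f-u'_f$, and the $m'$ positive differences $u'_f-u_f$. The Jacobian is one, and the three groups sum to $A$, $B$ and $B'$. Since $S<S'$, we have $m'\ge1$. For $m\ge1$ the total volume is at most
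\[
N!\,m!\,m'!\;\frac{A^{N-1}dA}{(N-1)!}\,\frac{B^{m-1}dB}{(m-1)!}\,\frac{(B')^{m'-1}dB'}{(m'-1)!}
=A^NB^m(B')^{m'}\;\frac{N\,dA}{A}\,\frac{m\,dB}{B}\,\frac{m'\,dB'}{B'}.
\]
The powers combine with \eqref{eq:pairdens} to give $e^{4L^2/N}$ times the density \eqref{eq:hist}. In the variables $(S,S',\beta)$, the remaining factor is
\[
N^2\,WW'\;\frac{dS}S\,\frac{dS'}{S'}\,\frac{N\,d\beta}{1-\beta}.
\]
For $m=0$ we have $B=0$ and $A=S$, and the factor $m\,dB/B$ is absent. This gives the atom of $\pi$.
\end{proof}

\subsection{The Probability of Consistency}

Let $r$ be the number of rings accepted by run 2 whose coalition is not free in run 1 at that time. For such a ring, the common clock and the exclusive clock have the same effect on both runs. Let $\mc G$ be the history with the clock types of these $r$ rings erased. Then $\mc G$ determines $m$ and $r$, and
\begin{equation}\label{eq:cond}
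\hat m\mid\mc G\ \sim\ \Bin(r,p).
\end{equation}
So the probability of consistency is governed by $r$.

\begin{lemma}\label{lem:fluid}
There is an absolute constant $\eta\in(0,1/2)$ with the following property. For each $\rho\in(0,1)$ there is a function $\psi$ on the interval $\{\beta\in[0,1]:\beta'\ge\eta\}$ such that, for every $q\ge2$:
\begin{enumerate}
\item[(a)] if $\beta'\ge\eta$, then $\|pr-N\psi(\beta)\|_q\lesssim p\sqrt N$;
\item[(b)] $\psi(\beta)\gtrsim p\rho\log(5/\rho)$ and $|d\psi/d\beta|\lesssim\rho$;
\item[(c)] $\psi$ has a fixed point $\beta_*$, and $(\beta-\psi(\beta))/(\beta-\beta_*)\gtrsim1$ for $\beta\ne\beta_*$;
\item[(d)] if $\beta'<\eta$, then $\PP(\mc K)\lesssim(1+\sqrt N\beta')^{-q}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
The numbers of workers free in run 1, in run 2 and in both follow differential equations with an explicit solution. The resulting function $\psi$ is concave, which yields (c). When the runs use almost the same clocks, their disagreements multiply so quickly that $\hat m$ exceeds $m$, which yields (d). Appendix~\ref{app:fluid} gives the full proof.
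\end{proof}

\begin{lemma}\label{lem:J}
We can write $J=J_1+J_2$ with nonnegative terms such that $\int_0^1J_1(\rho)\,d\rho/\rho\lesssim1$ and $J_2(\rho)\lesssim1$. Moreover, $\limsup J_2(\rho)\le1$ along every sequence with $N\to\infty$ and $\rho\to0$.
\end{lemma}

\begin{proof}[Proof sketch]
The term $J_1$ comes from $\beta'<\eta$. Elsewhere, only values of $\beta$ near $\beta_*$ contribute. For small $\rho$, the law \eqref{eq:cond} is close to one fixed Poisson law throughout that range. A beta integral gives each value of $m$ total weight one, so the Poisson probabilities add up to at most one. Appendix~\ref{app:J} gives the full proof.
\end{proof}

\subsection{Concentration and Existence}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Put $H=(\alpha'-\alpha)\log N$. Distinct matchings almost surely have distinct firm costs, so Lemma~\ref{lem:pair} gives
\[
\E[\Xi(\Xi-1)]\le(2+o(1))N^2\int_0^H(H-s)J(e^{-s})\,ds.
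\]
Fix $\epsilon>0$. By Lemma~\ref{lem:J}, there is $s_0$ such that $J_2(e^{-s})\le1+\epsilon$ for all $s\ge s_0$ and all large $N$. The integral is then at most $(1+\epsilon)H^2/2+O((1+s_0)H)$. Hence $\E[\Xi(\Xi-1)]\le(1+o(1))N^2H^2$.

Lemma~\ref{lem:first}(c) gives $\E\,\Xi=(1+o(1))NH$, so $\Xi/(NH)\to1$ in probability by Chebyshev's inequality. Lemma~\ref{lem:first}(b) removes the restriction to regular matchings. For the total count, take $\alpha=0$ and $\alpha'=1$. By Lemma~\ref{lem:first}(a), the expected number of stable matchings with $S<1$ is at most $2N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
The pair $(u_{f,C},t_{f,C})$ is uniform on $(0,e^{b(f,C)})\times(0,e^{-b(f,C)})$. This rectangle has area one and contains the square $(0,N^{-\gamma})^2$. We can therefore couple the market with a uniform market so that the same allocations fall in the square, with the same costs. By \eqref{eq:block}, a perfect matching whose allocations all lie in the square can be blocked only from within the square. It is stable in one market exactly when it is stable in the other.

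Fix $0<\epsilon<1/2-\gamma$. For large $N$, \eqref{eq:regular} places in the square every regular matching with $N^{\gamma+\epsilon}\le S\le N^{1-\gamma-\epsilon}$. By Theorem~\ref{thm:count}, the uniform market has $(1-2\gamma-2\epsilon+o(1))N\log N$ such stable matchings with high probability. Let $\epsilon\to0$.
\end{proof}

\section{Distances between Stable Matchings}

Lemma~\ref{lem:fluid}(d) also restricts how stable matchings can lie relative to one another.

\begin{theorem}[Distance gap]\label{thm:gap}
Fix $\ell\ge2$ and $0<\epsilon<1/2$, and let $\eta$ be the constant of Lemma~\ref{lem:fluid}. In the uniform market with $N$ firms and $\ell N$ workers, with high probability no two stable matchings have distance between $N^{1/2+\epsilon}$ and $\eta N/2$.
\end{theorem}

The proof is in Appendix~\ref{app:gap}. A gap of this kind is known as the overlap gap property. In other random search problems, versions of it rule out broad classes of algorithms \citep{gamarnik}. We do not prove such a consequence here.

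\section*{Conclusion}

In balanced random markets with a fixed team size, alignment among the workers suffices for exact stability with high probability. The firms need no anchors, and they may be opposed to the workers through wages that dominate the noise. In the uniform market, the number of stable matchings is asymptotic to $N\log N$ for every fixed team size $\ell\ge2$.

Three questions remain. The proof averages over a long range of firm costs, and exact balance is what provides that range, so unbalanced markets need a further idea. Imbalance is already known to change random marriage markets sharply \citep{akl}. Next, we have not treated systematic team effects that raise the utilities of both sides. Finally, we do not know whether a stable matching in these markets can be found in polynomial time.

\appendix

\section{Appendix: Proof of Lemma~\ref{lem:first}}\label{app:first}

Following \citet{knuth}, we condition on the costs of the matched allocations. Let $\nu$ be the measure on triples $(\mu,u,t)$, with $u,t\in(0,\infty)^{\mc F}$, that has density $e^{-ST}$ for each perfect matching $\mu$. By \eqref{eq:block}, the expected number of stable matchings whose triple lies in a given set is the $\nu$-integral over that set of
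\[
\Gamma=\one\{u_f,t_f\le1\text{ for all }f\}\;e^{ST}\prod_{(f,C)\notin\mu}\bigl(1-u_ft(C)\bigr).
\]

Put $c_j=\binom{\ell j}{\ell}\ge j^\ell$. There are $\prod_{j=1}^N c_j$ perfect matchings. List the values $t_f$ as $\tau_1>\dots>\tau_N$, and put $\tau_{N+1}=0$. Exactly $c_j$ coalitions have $t(C)\ge\tau_j$. Therefore
\[
ST=\sum_jE_j,\qquad\text{where }E_j=Sc_j(\tau_j-\tau_{j+1}).
\]
For each of the $N!$ orders of the firms, $dt=\prod_j dE_j/(Sc_j)$. Put $d_f=u_f/S$. Then $du$ is $S^{N-1}dS/(N-1)!$ times the uniform probability measure for $d$ on the simplex. Multiplying these factors gives
\[
\nu=\frac{N\,dS}{S}\times\PP.
\]
Under the probability measure $\PP$, the matching, the order of the firms and the vector $d$ are uniform, the $E_j$ are standard exponential, and all of them are independent.

\paragraph{Part (a).} Let $P_j$ be the sum of $d_f$ over the $j$ firms with the largest $t_f$, and let $a_j=P_j/c_j$. Since $1-x\le e^{-x}$ and $c_1=1$,
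\begin{equation}\label{eq:gamma}
\Gamma\le\one\{E_1\le S\}\exp\Bigl(\sum_fu_ft_f\Bigr)=\one\{E_1\le S\}\exp\Bigl(\sum_ja_jE_j\Bigr).
\end{equation}
Condition on $d$ and the order. The variables $E_j$ with $j\ge2$ contribute a factor of at most $\prod_{j\ge2}(1-j^{-2})^{-1}=2$ to the expectation. The variable $E_1$ contributes at most $\min(S,(1-P_1)^{-1})$. Thus $\E\Gamma\le2S$, and integrating against $N\,dS/S$ proves (a).

\paragraph{Part (b).} We have $S\sum_ft_f=\sum_jjE_j/c_j\le(1+\log N)\max_jE_j$. So an irregular triple has $\max_fd_f>L/N$ or $\max_jE_j>L':=L/(1+\log N)$. Both events have probability smaller than any power of $N$. For the first, the bound is $N(1-L/N)^{N-1}$.

Since $\E(1-P_1)^{-2}=(N-1)/(N-3)$, the Cauchy--Schwarz inequality shows that the first event contributes less than any power of $N$ to $\E\Gamma$. Outside that event all $a_j\le1/2$ for large $N$, so by \eqref{eq:gamma} the second event contributes at most $4Ne^{-L'/2}$. Integrating over $N^{-2}\le S\le N$ shows that the expected number of irregular stable matchings in this range tends to zero. Part (a) handles $S<N^{-2}$.

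\paragraph{Part (c).} On regular triples, \eqref{eq:gamma} gives $\Gamma\le e^{L^2/N}$. This proves the upper bound.

For the lower bound, let $L\le S\le N/L$. This restriction removes only $O(\log\log N)$ from the range of $\log S$. A regular triple then has all costs at most one, and $u_ft(C)\le L^2/N\le1/2$. Using $1-x\ge e^{-x-x^2}$ on $[0,1/2]$, we get
\[
\Gamma\ge1-\sum_fd_f^2\sum_C\bigl(St(C)\bigr)^2.
\]
We have $\E\sum_fd_f^2=2/(N+1)$. There are $c_j-c_{j-1}\lesssim j^{\ell-1}$ coalitions with $t(C)=\tau_j$, and
\begin{equation}\label{eq:tau}
\|S\tau_j\|_q\le\sum_{i\ge j}\frac{\|E_i\|_q}{c_i}\lesssim j^{1-\ell}.
\end{equation}
The subtracted term therefore has expectation $O(\log N/N)$. As triples are regular with probability $1-o(1)$, the lower bound follows. \qed

\section{Appendix: Proof of Lemma~\ref{lem:fluid}}\label{app:fluid}

We use a differential equation approximation \citep[see][]{dn}. Its error must be uniform in the parameters and must hold until the end of the process, so we prove the estimate directly. Put $k=\ell-1$, $a=1-\beta$ and $\eta=e^{-130}$.

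\paragraph{Step 1: the equations.}
Let $X,Y,Z$ be the numbers of workers free in run 1, in run 2 and in both. Let $x,y,z$ be these numbers divided by $n$. Choose the unit of time so that $S'=k!/n^k$. Put $\phi(0)=0$ and $\phi(X)=(X-1)\cdots(X-k)/n^k$ for $X\ge1$. Then
\begin{equation}\label{eq:phi}
0\le x^k-\phi(X)\lesssim x^{k-1}/n.
\end{equation}
A free worker is taken at rate $\rho\phi(X)$ in run 1 and at rate $\phi(Y)$ in run 2. A worker free in both is taken by both at once at rate $p\phi(Z)$. The drifts of $X,Y,Z$ are thus
\[
-\rho X\phi(X),\qquad -Y\phi(Y),\qquad -Z\bigl(\rho\phi(X)+\phi(Y)-p\phi(Z)\bigr).
\]
The corresponding equations, with initial values one, are
\[
\dot{\bar x}=-\rho\bar x^\ell,\qquad \dot{\bar y}=-\bar y^\ell,\qquad
\dot{\bar z}=-\bar z(\rho\bar x^k+\bar y^k-p\bar z^k).
\]
With $\theta=kt$, differentiation confirms the solution
\[
\bar x^k=\frac1{1+\rho\theta},\qquad \bar y^k=\frac1{1+\theta},\qquad \bar z=\bar y\,Q^{-1/k},
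\]
where
\[
Q=(1+\rho\theta)(1-aF),\qquad F=\int_0^\theta\frac{\rho\,ds}{(1+\rho s)(1+s)}\le1.
\]
In particular $\bar y\le\bar x$ and $\rho\bar x^k\le\bar y^k$. Define
\[
R(y_0)=\int_{y_0}^1\bigl(1-Q^{-\ell/k}\bigr)\,d\bar y,\qquad \psi(\beta)=pR(0),
\]
where $Q$ is evaluated at $\theta=\bar y^{-k}-1$.

\paragraph{Step 2: parts (b) and (c).}
Comparing the integrand of $F$ with $\rho/(1+\rho s)^2$ gives
\[
Q=1+\beta\rho\theta+a(1-\rho)(1+\rho\theta)\int_0^\theta\frac{\rho s\,ds}{(1+\rho s)^2(1+s)}.
\]
For $\theta\ge2$, restrict the integral to $s\ge1$, where $s/(1+s)\ge1/2$. Its product with $1+\rho\theta$ is then at least $\rho(\theta-1)/(2+2\rho)\ge\rho\theta/8$. Since $\beta+a(1-\rho)=\beta'$, we obtain
\begin{equation}\label{eq:Q}
Q\ge1\ \text{ for all }\theta,\qquad Q\ge1+\rho\beta'\theta/8\ \text{ for }\theta\ge2.
\end{equation}
Hence $\bar z\le\bar y$, and
\begin{equation}\label{eq:sep}
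1-aF\ge\eta/8\quad\text{and}\quad\bar z\lesssim\bar x\bar y\qquad\text{whenever }\beta'\ge\eta.
\end{equation}
If $\bar y\le1/3$, then $\theta\ge\max(2,1/(2\bar y))$, so $1-Q^{-\ell/k}\ge1-Q^{-1}\ge\rho\beta'/(16\bar y+\rho\beta')$. For $y_0\le1/3$, integration gives
\begin{equation}\label{eq:R}
R(y_0)\ge\frac{\rho\beta'}{16}\log\frac5{16y_0+\rho\beta'}.
\end{equation}
Taking $y_0=0$ proves the first claim in (b). By \eqref{eq:sep}, $|\partial_a\log Q|\le8/\eta$. Together with $Q\ge1$ and $\psi=a\rho R(0)$, this proves the second claim.

If $\beta'\le\eta$, then $\rho\ge p\ge1/2$, and \eqref{eq:R} gives
\begin{equation}\label{eq:corner}
R(\eta)\ge\frac{\beta'}{32}\log\frac5{17\eta}\ge4\beta'.
\end{equation}

The function $a(1-aF)^{-\ell/k}$ is convex in $a$. Hence $G(\beta)=\beta-\psi(\beta)$ is convex on its domain $[\beta_1,1]$, and $G(1)=1$. If $\beta_1=0$, then $-G(\beta_1)\gtrsim\rho^2$ by (b). Otherwise $\beta'=\eta$ at $\beta_1$, and \eqref{eq:corner} gives $G(\beta_1)\le\eta-4\eta(1-\eta)\le-\eta$. In either case $G$ has a zero $\beta_*$, and convexity gives
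\[
\frac{G(\beta)}{\beta-\beta_*}\ge\frac{-G(\beta_1)}{\beta_*-\beta_1}\gtrsim\rho^2.
\]
By (b), the same ratio is at least $1-O(\rho)$. The two bounds together prove (c).

\paragraph{Step 3: a comparison inequality.}
We use the Burkholder--Rosenthal inequality \citep{burk,llp}. If a martingale $M$ starts at zero, has jumps bounded by $K$, and has predictable quadratic variation $\langle M\rangle$, then for $q\ge2$,
\[
\Bigl\|\sup_{s\le t}|M_s|\Bigr\|_q\lesssim\|\langle M\rangle_t\|_{q/2}^{1/2}+K.
\]
Let $D$ be a jump process minus a smooth deterministic function, with $D_0=0$. Suppose its jumps have size at most $\ell$ and total rate at most $\Lambda_t$. Suppose also that, for a smooth deterministic $g>0$ and a process $e_t\ge0$,
\[
\operatorname{sgn}(D)\cdot\operatorname{drift}(D)\le(\dot g/g)|D|+e_t.
\]
Then
\begin{equation}\label{eq:compare}
\|D_t\|_q\lesssim g(t)\left[\Bigl(\int_0^t\frac{\|\Lambda_s\|_{q/2}}{g(s)^2}\,ds\Bigr)^{1/2}+\sup_{s\le t}\frac1{g(s)}+\int_0^t\frac{\|e_s\|_q}{g(s)}\,ds\right].
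\end{equation}
Indeed, the drift of $D/g$ away from zero is at most $e_t/g$. Let $M$ be the martingale part of $D/g$. Starting from the last time at which $D$ vanished or changed sign, we get $|D_t|/g(t)\le2\sup_{s\le t}|M_s|+\int_0^te_s/g(s)\,ds$. The martingale inequality and Minkowski's inequality give \eqref{eq:compare}.

\paragraph{Step 4: the individual runs.}
Let $\tau_j$ be the time at which run 1 accepts a ring while $\ell j$ workers are free. The waiting times are independent exponentials of rates $Sc_j$, so \eqref{eq:tau} applies. For $\rho t\ge1$, Markov's inequality gives
\[
\PP(X_t\ge\ell j)=\PP(\tau_j>t)\lesssim(n\bar x/j)^{kq}
\]
for every $q$. For $\rho t\le1$ we have $\bar x\gtrsim1$. Thus $\|x\|_q\lesssim\bar x$ for every $q$, and likewise $\|y\|_q\lesssim\bar y$.

From now on let $t\le t_1$. Here $t_1$ is defined by $\bar y(t_1)=1/n$ if $\beta'\ge\eta$, and by $\bar y(t_1)=\eta$ if $\beta'<\eta$. We may assume $n\eta\ge1$, since (a) and (d) are trivial for bounded $N$. So $n\bar x\ge n\bar y\ge1$.

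By \eqref{eq:phi}, the drift of $D=X-n\bar x$ is $-\rho n(x^\ell-\bar x^\ell)+O(\rho x^k)$. Since $|x^\ell-\bar x^\ell|\ge\bar x^k|x-\bar x|$, we can apply \eqref{eq:compare} with $g=\bar x$, $e_t\lesssim\rho x^k$ and $\Lambda_t=\rho nx^\ell$. Substituting $dt=-d\bar x/(\rho\bar x^\ell)$ gives $\|D_t\|_q\lesssim\sqrt{n\bar x}+1$. The same argument applies to run 2, so
\begin{equation}\label{eq:xy}
\|x-\bar x\|_q\lesssim\sqrt{\bar x/n},\qquad\|y-\bar y\|_q\lesssim\sqrt{\bar y/n}.
\end{equation}

\paragraph{Step 5: workers free in both runs.}
Let $D=Z-n\bar z$. By \eqref{eq:phi}, its drift is $O(y(\rho x^{k-1}+y^{k-1}))$ plus $n$ times
\[
-(z-\bar z)(\rho x^k-pz^k)-(z-\bar z)\bar y^k+p\bar z(z^k-\bar z^k)-\rho\bar z(x^k-\bar x^k)-z(y^k-\bar y^k).
\]
The first term points toward zero, because $z\le x$ and $p\le\rho$. For the third term, $z\le y$ and $\bar z\le\bar y$ give
\[
|z^k-\bar z^k|\le k\bar y^{k-1}|z-\bar z|+|y^k-\bar y^k|.
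\]
So \eqref{eq:compare} applies with $g(0)=1$, $\dot g/g=-\bar y^k+kp\bar z\bar y^{k-1}$, and
\[
e_t\lesssim n\rho\bar y\,|x^k-\bar x^k|+n(y+\bar y)\,|y^k-\bar y^k|+y(\rho x^{k-1}+y^{k-1}),\qquad
\Lambda_t=ny(\rho x^k+y^k).
\]
We have $\int_0^{t_1}p\bar z\bar y^{k-1}dt\lesssim1$. For $\beta'<\eta$ this holds because $t_1$ is bounded. For $\beta'\ge\eta$, \eqref{eq:sep} bounds the integrand by a constant times $\rho\bar x^\ell=-\dot{\bar x}$. Hence $\bar y\le g\lesssim\bar y$.

H\"older's inequality and \eqref{eq:xy}, together with $\rho\bar x^k\le\bar y^k$ and $\bar x\ge\bar y\ge1/n$, give
\[
\|e_t\|_q\lesssim\sqrt n\,\bar y^{k+1/2},\qquad\|\Lambda_t\|_q\lesssim n\bar y^\ell.
\]
Substituting $dt=-d\bar y/\bar y^\ell$ in \eqref{eq:compare} now yields
\begin{equation}\label{eq:z}
\|z-\bar z\|_q\lesssim\sqrt{\bar y/n}.
\end{equation}

\paragraph{Step 6: parts (a) and (d).}
Let $h$ count the rings accepted by run 2 up to time $t_1$ whose coalition is free in both runs. They occur at rate $Z\phi(Z)/\ell=Nz^\ell+O(y^k)$. By the martingale inequality, $h$ differs from the integral of this rate by $O(\sqrt N)$ in $L^q$. Thus \eqref{eq:z} gives
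\[
\Bigl\|h-N\int_0^{t_1}\bar z^\ell\,dt\Bigr\|_q\lesssim\sqrt N+\int_0^{t_1}\bigl(\sqrt n\,\bar y^{k+1/2}+\bar y^k\bigr)\,dt\lesssim\sqrt N.
\]
The part of $r$ accumulated by time $t_1$ is $r_1=N(1-y(t_1))-h$. Since $\bar z^\ell dt=-Q^{-\ell/k}d\bar y$, we obtain
\[
\|r_1-NR(\bar y(t_1))\|_q\lesssim\sqrt N.
\]

If $\beta'\ge\eta$, then $0\le r-r_1\le Y_{t_1}$, where $\|Y_{t_1}\|_q\lesssim1$, and $0\le R(0)-R(1/n)\le1/n$. This proves (a).

If $\beta'<\eta$, then \eqref{eq:corner}, $p\ge1/2$ and $\beta\le\beta'$ give
\[
\hat m-m\ge N\beta'-|r_1-NR(\eta)|-|\hat m-pr|-|m-N\beta|.
\]
Each subtracted term is $O(\sqrt N)$ in $L^q$, by the preceding estimate, by \eqref{eq:cond}, and because $m$ is binomial. Markov's inequality proves (d). \qed

\section{Appendix: Proof of Lemma~\ref{lem:J}}\label{app:J}

Let $J_1$ be the part of \eqref{eq:J} with $\beta'<\eta$, and let $J_2$ be the rest. For $\beta>0$, the moments of the binomial distribution give
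\begin{equation}\label{eq:weights}
\|W\|_2\le1+(N\beta)^{-1/2},\qquad\|W\|_3\lesssim1+(N\beta)^{-2/3},\qquad\|W'\|_3\lesssim1+(N(1-\rho))^{-2/3}.
\end{equation}
The last bound uses $\beta'\ge1-\rho$. It also holds at $\beta=0$, where $W=1$.

\paragraph{Step 1: the term $J_1$.}
Put $\Phi(s)=(1+(Ns)^{-2/3})(1+\sqrt Ns)^{-2}$, so that $\int_0^1\Phi\lesssim N^{-1/2}$. Apply H\"older's inequality and Lemma~\ref{lem:fluid}(d) with $q=12$. As $\beta'\ge\max(\beta,1-\rho)$, we get
\[
\E[WW'\one_{\mc K}]\lesssim\Phi(\beta)\Phi(1-\rho).
\]
At $\beta=0$ the same holds with $\Phi(\beta)$ replaced by one. In this range $\rho$ and $1-\beta$ exceed $1/2$. Therefore $\int J_1\,d\rho/\rho\lesssim(1+N\cdot N^{-1/2})N^{-1/2}\lesssim1$.

\paragraph{Step 2: the range $\beta\ge15/16$.}
Here $WW'\le2$. In a consistent history, one of the runs accepts at least $N/2$ common rings. With $a=1-\beta$, the two counts have laws $\Bin(N,a)$ and $\Bin(N,p)$, and $p\le a$. So $\PP(\mc K)\le2(4a)^{N/2}$. This range contributes at most
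\begin{equation}\label{eq:end}
4N\int_0^{1/16}(4a)^{N/2}\,\frac{da}a=8\cdot2^{-N}.
\end{equation}

\paragraph{Step 3: a pointwise bound.}
It remains to treat $\beta<15/16$ with $\beta'\ge\eta$. Put
\[
s=N\beta,\quad\lambda=pr,\quad\bar\lambda=N\psi(\beta),\quad\lambda_*=N\beta_*,\quad
\sigma=\sqrt{1+\lambda_*},\quad\Delta=|s-\lambda_*|/\sigma.
\]
By \eqref{eq:cond}, $\xi:=\PP(\mc K\mid\mc G)$ is the mass of $\Bin(r,p)$ at $m$. We claim that
\begin{equation}\label{eq:xi}
\|\xi\|_3\lesssim\sigma^{-1}(1+\Delta)^{-2}.
\end{equation}

Let $\omega=\sqrt{1+\lambda}$ and $\kappa=|m-\lambda|/\omega$. The variance of $\Bin(r,p)$ is at least $\eta\lambda$, so its largest atom is $O(1/\omega)$. If $\kappa\ge4$, unimodality gives
\[
\xi\le\frac{\PP(|\hat m-\lambda|\ge\kappa\omega/2\mid\mc G)}{\lfloor\kappa\omega/2\rfloor}.
\]
The fourth central moment of $\Bin(r,p)$ is $O(\omega^4)$. Hence in all cases
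\begin{equation}\label{eq:atom}
\xi\lesssim\omega^{-1}(1+\kappa)^{-5}.
\end{equation}

Let $v=1+s+\bar\lambda$ and $\Theta=(|m-s|+|\lambda-\bar\lambda|)/\sqrt v$. We have $\|m-s\|_q\lesssim\sqrt{1+s}$. Parts (a) and (b) of Lemma~\ref{lem:fluid} give $\|\lambda-\bar\lambda\|_q\lesssim p\sqrt N\lesssim\bar\lambda^{1/2}$. So every moment of $\Theta$ is bounded. The triangle inequality gives
\[
v\le2\omega^2+\kappa\omega+\Theta\sqrt v,\qquad\omega\le\sqrt v\,(1+\Theta),\qquad|s-\bar\lambda|\le\kappa\omega+\Theta\sqrt v.
\]
Consequently both $\sqrt v/\omega$ and $1+|s-\bar\lambda|/\sqrt v$ are $O((1+\kappa)(1+\Theta))$. Inserting this in \eqref{eq:atom} yields
\[
\xi\lesssim(1+\Theta)^5\,v^{-1/2}\bigl(1+|s-\bar\lambda|/\sqrt v\bigr)^{-4}.
\]

By Lemma~\ref{lem:fluid}(c), $|s-\bar\lambda|\gtrsim\sigma\Delta$. Also $v\gtrsim\sigma^2$. This is immediate if $s\ge\lambda_*$, and otherwise it follows from $\bar\lambda-s\gtrsim\lambda_*-s$. Lemma~\ref{lem:fluid}(b) gives $v\lesssim\sigma^2(1+\Delta)$. Thus $1+|s-\bar\lambda|/\sqrt v\gtrsim\sqrt{1+\Delta}$, and \eqref{eq:xi} follows.

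Since $m'\le N$ and $W$ is determined by $\mc G$,
\begin{equation}\label{eq:integrand}
\E[WW'\one_{\mc K}]\le\frac{\E[W\xi]}{\beta'}\lesssim(1+s^{-1/2})\,\sigma^{-1}(1+\Delta)^{-2}.
\end{equation}
At the atom $s=0$, the factor $1+s^{-1/2}$ is replaced by one. In the present range $\pi\le\delta_0+16\,ds$. Integrating separately over $s\le1$ and $s>1$, and adding \eqref{eq:end}, shows that $J_2\lesssim1$. The same calculation shows that, for $K\ge1$, the values with $\Delta>K$ contribute $O(1/K)$.

\paragraph{Step 4: the limit.}
Let $N\to\infty$ and $\rho\to0$. Fix $K$ and consider the window $\Delta\le K$. All estimates below are uniform on this window. Since $\beta_*=\psi(\beta_*)\le\rho$ and $\sigma/N\to0$, we have $\beta\to0$, $p\to0$ and $\beta'\to1$. Lemma~\ref{lem:fluid}(b) gives $\lambda_*\gtrsim N\rho^2\log(5/\rho)$, so $\rho\sqrt N=o(\sigma)$. Therefore
\begin{equation}\label{eq:lambda}
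\|\lambda-\lambda_*\|_2\lesssim\rho\sqrt N+\rho K\sigma=o(\sigma).
\end{equation}

Let $\Pi(j)$ be the mass at $j$ of the Poisson law with mean $\lambda_*$. If $p\to0$ and $pr-\lambda_*=o(\sigma)$, then
\begin{equation}\label{eq:llt}
\sup_j\bigl|\PP(\Bin(r,p)=j)-\Pi(j)\bigr|=o(1/\sigma).
\end{equation}
To see this, compare the characteristic functions at $\vartheta\in[-\pi,\pi]$. Both have modulus $O(e^{-c\sigma^2\vartheta^2})$ for an absolute constant $c>0$. Their logarithms differ by $O(|pr-\lambda_*||\vartheta|+p^2r\vartheta^2)$, which tends to zero when $\sigma\vartheta$ is bounded. Fourier inversion and dominated convergence give \eqref{eq:llt}.

By \eqref{eq:lambda} and \eqref{eq:llt}, $\sigma|\xi-\Pi(m)|\to0$ in probability. This variable is bounded in $L^3$, by \eqref{eq:xi} and $\max_j\Pi(j)\lesssim1/\sigma$. It therefore tends to zero in $L^2$.

The integral of $\|W\|_2$ over the window against $\delta_0+ds$ is $O(K\sigma)$. So replacing $\xi$ by $\Pi(m)$ in the first bound of \eqref{eq:integrand} changes the integral by $o(1)$. Up to a factor $1+o(1)$ and this additive error, the window contributes at most
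\[
\Pi(0)+\int_0^1\frac{\E[m\,\Pi(m)]}{\beta}\,d\beta
=\Pi(0)+\sum_{j=1}^N\Pi(j)\int_0^1j\binom Nj\beta^{j-1}(1-\beta)^{N-j}\,d\beta
=\sum_{j=0}^N\Pi(j)\le1.
\]
Thus $\limsup J_2\le1+O(1/K)$. Letting $K\to\infty$ completes the proof. \qed

\section{Appendix: Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Let $\mc D$ be the set of integers between $N^{1/2+\epsilon}$ and $\eta N/2$. By Lemma~\ref{lem:first}(b), it suffices to show that the bound of Lemma~\ref{lem:pair} tends to zero for $I=[N^{-2},N]$.

The event $\mc K\cap\{m+m'\in\mc D\}$ has probability smaller than any power of $N$, uniformly in $(\rho,\beta)$. There are three cases.
\begin{itemize}
\item If $\beta'\ge\eta$, the event requires $m'\le\E m'/2$, where $\E m'\ge\eta N$. Chernoff's bound applies.
\item If $N\beta'\le N^{1/2+\epsilon}/8$, both $m$ and $m'$ have mean at most $N^{1/2+\epsilon}/8$. One of them must be at least $N^{1/2+\epsilon}/2$, and Chernoff's bound applies again.
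\item Otherwise, Lemma~\ref{lem:fluid}(d) gives $\PP(\mc K)\lesssim N^{-\epsilon q}$ for every $q$.
\end{itemize}

The range $\beta\ge15/16$ is negligible by \eqref{eq:end}. On the remaining range, \eqref{eq:weights} shows that $\|W\|_3\|W'\|_3$ has integral $O(N\log^2N)$ against $\pi(d\beta)\,dS\,dS'/(SS')$. By H\"older's inequality, the expected number of pairs counted in Lemma~\ref{lem:pair} tends to zero. \qed

\end{document}
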